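# The asymptotical error of broadcast gossip with random non-reciprocal links

Claude

*Autonomous unpublished manuscript*

**Abstract.** When links are reciprocal, broadcast gossip on $N$ nodes of degree $d$ computes an average with mean square error $O(d/N)$, whatever the spectral gap $\lambda_1$. We determine the error when the two directions of each link have bounded i.i.d. gains, of relative variance $\sigma^2$, which stay fixed during the run. On a class of graphs containing all Abelian Cayley graphs, we find the leading term of the additional error for every initial condition, provided the product of $\sigma^2$, the mean effective resistance and $\log N$ is small. Its worst case has order $\sigma^2/(N\lambda_1)$, for every value of the mixing parameter. For example, on a periodic planar grid whose communication range gives degree $d\ge C\log N$, deleting directed links independently with a fixed probability makes the worst-case error $\Theta(d^{-2}+d/N)$. On nearest-neighbor tori of dimension $k\ge3$, for small fixed $\sigma$ and gains with a density bounded below on an interval, the worst-case error is $N^{-(1-2/k)+o(1)}$.

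## 1 Introduction

Many estimation and control tasks over networks reduce to computing an average. The Broadcast Gossip Algorithm (BGA) does this with very little coordination: a random node transmits its value, and the nodes which hear it move their own values towards it. Single steps change the average, but on a symmetric network these changes have zero mean and the final error is small.

Symmetry is an idealization, since a wireless link may work better in one direction than in the other, or in one direction only. One might hope that random asymmetries, with no preferred direction, cancel out. In this paper we compute the error they leave. On spatially extended networks it can be far larger than the error caused by the random order of the broadcasts.

### 1.1 Contribution

We give every directed link an independent random gain, with a common bounded law of mean $1$ and variance $\sigma^2$. Let $L$ be the Laplacian of the nominal graph, $\lambda_1$ its spectral gap, and $2R$ its mean effective resistance.

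Our first result (Theorem 3.6) concerns graphs in which the ends of every edge can be exchanged by an automorphism. If $\sigma^2R\log N\to0$, and the gains deviate from $1$ by $O(\sigma)$, then asymmetry adds the amount
$$(2+o(1))\,\frac{\sigma^2}{N^2}\,x^TL^+x$$
to the mean square error, for every initial condition $x$. In the worst case this has order $\sigma^2/(N\lambda_1)$, and slowing the algorithm down does not reduce it.

The hypothesis allows perturbations much larger than the spectral gap. For periodic geometric grids of dimension at least two with one-way links, it holds for all degrees above a constant multiple of the connectivity threshold. In the plane the worst-case error is then $\Theta(d^{-2}+d/N)$. At logarithmic degree it has order $1/\log^2N$, against $O(\log N/N)$ for reciprocal links.

Our second result (Theorem 3.11) concerns nearest-neighbor tori of dimension $k\ge3$, with $\sigma$ small but independent of $N$. If the gains have a density bounded below on an interval, the worst-case error is $N^{-(1-2/k)+o(1)}$. This is again $1/(N\lambda_1)$, up to a subpolynomial factor.

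### 1.2 Related works

A basic reference on the BGA is [1]. Fagnani and Frasca [10] treated the average as a martingale and bounded the error on symmetric graphs by a multiple of $d_{\max}^2/(N\lambda_1)$. On $k$-dimensional tori this is $O(N^{-(1-2/k)})$. Frasca and Hendrickx [11] removed the spectral gap and obtained $O(d_{\max}/N)$ on all balanced graphs. Our results show that, under the hypotheses above, the factor $1/(N\lambda_1)$ of [10] becomes the true behavior once balance is randomly broken.

Directed networks which are redrawn at every step are studied in [13]. Algorithms which use extra variables to correct for directed links are studied in [19]. With fixed gains, the error depends on the invariant distribution of a non-reversible Markov chain. Such distributions have been analyzed under localized perturbations [9] and on sparse random digraphs [6].

On a lattice, the chain is a random walk in random environment. For $k\ge3$ and weak disorder with suitable symmetries, multiscale methods give diffusive behavior and exit laws [8, 2]. Moments of the invariant density are bounded in [14] for Dirichlet environments with $k\ge3$, and in [3] under a ballisticity condition with $k\ge4$. We need matching upper and lower bounds on the long-range fluctuations of the density, which these results do not provide.

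We borrow several tools:

- the martingale argument of [11];
- the perturbation identity of [15];
- the role of effective resistance in random sampling [16];
- the combination of variance inequalities with energy estimates [12];
- the logarithmic energy estimate of [4] and the truncation method of [17], both adapted in Lemma 3.9.

## 2 Problem statement

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected symmetric graph without loops, on $N\ge3$ nodes. The elements of $\mathcal E$ are ordered pairs, called *links*. The link $e=(u,v)$ carries messages from $v$ to $u$, and we write $\underline e=u$.

We assume throughout that $\mathcal G$ is *flip-symmetric*: for every link $(u,v)$, some automorphism exchanges $u$ and $v$. Then $\mathcal G$ is vertex-transitive, and we call its degree $d$. Abelian Cayley graphs are flip-symmetric, through the map $y\mapsto u+v-y$.

The gains $\omega_e$, $e\in\mathcal E$, are i.i.d. and satisfy
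$$\omega_e=1+\xi_e\ge0,\qquad \mathbb E\xi_e=0,\qquad \mathbb E\xi_e^2=\sigma^2>0,\qquad |\xi_e|\le K\sigma .$$
Since $\mathbb E[(1+\xi_e)(K\sigma-\xi_e)]\ge0$, we have $\sigma\le K$. The gains are drawn once. At each step an independent uniformly chosen node $v$ broadcasts, and its neighbors $u$ update by
$$x_u(t+1)=(1-q\omega_{uv})x_u(t)+q\omega_{uv}x_v(t).\tag{1}$$
All other values are unchanged. Here $q>0$, and $q\omega_e\le\bar q<1$ almost surely.

The main example is that of *one-way links*: $\omega_e=1/p$ with probability $p$, and $\omega_e=0$ otherwise. Then (1) is the usual BGA, with mixing parameter $\bar q=q/p$, on a random directed subgraph of $\mathcal G$.

The initial condition $x=x(0)\in[-1,1]^{\mathcal V}$ does not depend on the gains. With $x_{\rm ave}(t)=N^{-1}\sum_ux_u(t)$ and $x_{\rm ave}=x_{\rm ave}(0)$, we study
$$\beta(\infty)=\limsup_{t\to\infty}|x_{\rm ave}(t)-x_{\rm ave}|^2,\qquad B=\sup_{x\in[-1,1]^{\mathcal V}}\mathbb E[\beta(\infty)].$$
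The expectation is over both gains and broadcasts.

We write $\nabla_e\phi=\phi(v)-\phi(u)$ for $e=(u,v)$, and $\mathbf 1_u$ for the indicator of $u$. Products of functions on $\mathcal V$ are pointwise, and $\|\cdot\|$ is the Euclidean norm. The Laplacian satisfies $\|\nabla\phi\|^2=2\phi^TL\phi$. Its pseudo-inverse is $L^+$ and its nonzero eigenvalues are $\lambda_1\le\dots\le\lambda_{N-1}\le N$. Set
$$\|g\|_*^2=g^TL^+g,\qquad R=L^+_{uu}=\frac1N\sum_i\frac1{\lambda_i}.$$
The effective resistance averaged over pairs of nodes is $2R$, so $R\le N$. We shall often use
$$\|g\|_*\le\sqrt R\,\|g\|_1,\qquad \|g\|_*\le\frac{\|g\|}{\sqrt{\lambda_1}},\qquad |\phi^Tg|\le\|\nabla\phi\|\,\|g\|_*\ \text{ if }\mathbf 1^Tg=0.\tag{2}$$
Until the end of Section 3.4, $c$ and $C$ are positive constants depending only on $K$.

## 3 Analysis

### 3.1 A weighted average as a martingale

Let $A_\omega\phi(u)=\sum_{\underline e=u}\omega_e\nabla_e\phi$. We call $\omega$ *irreducible* if the links with positive gain form a strongly connected graph. In that case there is a unique probability vector $\pi$ with $\pi^TA_\omega=0$. It is positive, and we put $f=N\pi$.

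**Proposition 3.1.** *If $\omega$ is irreducible, then $x(t)\to x^*\mathbf 1$ almost surely, $\mathbb E[x^*\mid\omega]=\pi^Tx$, and*
$$0\le\mathbb E[\beta(\infty)\mid\omega]-(\pi^Tx-x_{\rm ave})^2\le\frac{\bar q}{1-\bar q}\,d\,\max_u\pi_u .$$

*Proof.* We follow [11], with $\omega$ fixed. The mean increment of $x(t)$ is $(q/N)A_\omega x(t)$, so $\pi^Tx(t)$ is a bounded martingale. Let
$$D(t)=\frac1N\sum_e\pi_{\underline e}\,q\omega_e(\nabla_ex(t))^2.$$
By Cauchy–Schwarz, the martingale increment has conditional variance at most $\bar q\,d\,(\max_u\pi_u)D(t)$.

The identity $((1-a)y+az)^2-y^2=a(z^2-y^2)-a(1-a)(z-y)^2$, together with $\pi^TA_\omega=0$, shows that $\sum_u\pi_ux_u(t)^2$ decreases in conditional mean by at least $(1-\bar q)D(t)$. Hence $\sum_t\mathbb ED(t)\le1/(1-\bar q)$. This bounds the variance of the limit of the martingale. It also gives $D(t)\to0$ almost surely, and therefore consensus. ∎

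### 3.2 The response of the weights

It remains to understand $\pi$. For irreducible $\omega$ and $h\in\mathbb R^{\mathcal V}$, let $\phi_h$ solve $-A_\omega\phi_h=h-(\pi^Th)\mathbf 1$. It is unique up to a constant.

**Lemma 3.2.** *Let $\omega$ be irreducible. Let $\omega'$ be any gains, and let $f'\ge0$ have sum $N$ and satisfy $f'^TA_{\omega'}=0$. Then*
$$(f'-f)^Th=\sum_ef'(\underline e)(\omega'_e-\omega_e)\nabla_e\phi_h.\tag{3}$$
*If $\sum_ef(\underline e)\omega_e(\nabla_e\phi)^2\ge\kappa\|\nabla\phi\|^2$ for all $\phi$, with $\kappa>0$, then*
$$\|\nabla\phi_h\|\le\frac2\kappa\,\|fh-(f^Th)\pi\|_* .\tag{4}$$

*Proof.* The left side of (3) equals $-f'^TA_\omega\phi_h=f'^T(A_{\omega'}-A_\omega)\phi_h$. Next, expanding $f^TA_\omega(\phi_h^2)=0$ gives
$$\sum_ef(\underline e)\omega_e(\nabla_e\phi_h)^2=2\phi_h^T\big(fh-(f^Th)\pi\big).$$
The vector in brackets has zero sum, so (2) gives (4). ∎

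### 3.3 The weights are almost uniform

By Lemma 3.2, $f$ responds weakly to the gains as long as it is roughly constant. Conversely, a weak response implies concentration, and by transitivity $f$ is then almost constant. We close this circle by switching the asymmetry on continuously.

Put
$$\varepsilon=\sigma^2R,\qquad\delta=\sigma^2R\log N,\qquad \Omega=\{\omega\ge0:\ |\omega_e-1|\le K\sigma\text{ for all }e\}.$$
For irreducible $\omega\in\Omega$ define
$$F_{uv}=\log\frac{f(u)}{f(v)},\qquad \eta=\max_{\|\nabla\phi\|=1}\Big|\sum_e\xi_e(\nabla_e\phi)^2\Big|,\qquad Y=\max\Big(4\eta,\ \max_{u,v}F_{uv}\Big).$$
For reducible $\omega$, define $\eta$ in the same way and let $Y=\infty$. Set $Z=\min(Y,1)$. If $Y\le2$, then $\exp(-2)\le f\le\exp(2)$, and (4) holds with $\kappa=\exp(-2)/2$.

For a function $H$ on $\Omega$, let $\Gamma(H)=\sum_e(H-H_e)^2$, where $H_e$ is the infimum of $H$ when only the coordinate $e$ varies. For bounded $H$, independent coordinates and $\theta\ge0$, we have [7, Theorems 6.6 and 6.7]
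$$\operatorname{Ent}(\exp(\theta H))\le\tfrac12\theta^2\,\mathbb E[\Gamma(H)\exp(\theta H)],\tag{5}$$
$$\mathbb P[H>\mathbb EH+s]\le\exp\big(-s^2/(2\sup\Gamma(H))\big)\qquad(s>0).\tag{6}$$
Here $\operatorname{Ent}(W)=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$.

**Lemma 3.3.** *Let $\varepsilon\le c$ and $Y(\omega)\le2$. If $\omega'\in\Omega$ differs from $\omega$ on one link, then $\omega'$ is irreducible and*
$$\|f'/f-\mathbf 1\|_\infty\le C\sqrt\varepsilon,\qquad|Y(\omega')-Y(\omega)|\le C\sqrt\varepsilon .$$
*Moreover, $\Gamma(F_{uv})\le C\varepsilon$ and $\Gamma(Y)\le C\varepsilon$ at $\omega$.*

*Proof.* Let $e$ be the modified link, take any $f'$ as in Lemma 3.2, and put $w=f'/f$. For $h=\mathbf 1_u/f(u)-\mathbf 1_v/f(v)$, that lemma gives
$$w(u)-w(v)=f'(\underline e)(\omega'_e-\omega_e)\nabla_e\phi_h,\qquad\|\nabla\phi_h\|\le C\sqrt R .$$
Thus $\max w-\min w\le C\sqrt\varepsilon\max w$. Since $\min w\le1\le\max w$, we obtain $\|w-\mathbf 1\|_\infty\le C\sqrt\varepsilon$. Every invariant distribution of $\omega'$ is therefore positive, so $\omega'$ is irreducible. The same display shows that $F_{uv}$ changes by at most $C\sigma|\nabla_e\phi_h|$. As $\phi_h$ does not depend on $e$, we get $\Gamma(F_{uv})\le C\varepsilon$.

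If $\|\nabla\phi\|=1$, then $(\nabla_e\phi)^2\le4R$ by (2), so $\sum_e(\nabla_e\phi)^4\le4R$. Hence the functions $\pm4\sum_e\xi_e(\nabla_e\phi)^2$ also change by at most $C\sqrt\varepsilon$ and have $\Gamma\le C\varepsilon$. Finally, $Y$ is the maximum of all these functions, and $\Gamma$ of a maximum is at most $\Gamma$ of a function attaining it. ∎

**Proposition 3.4.** *If $\delta\le c$, then $\mathbb EZ^2\le C\delta$ and $\mathbb P[Y>1/2]\le\delta\sigma^2N^{-10}$.*

*Proof.* We begin with three observations.

First, $\Gamma(Z)\le C\varepsilon$ on all of $\Omega$. Where $Y\le2$ this follows from Lemma 3.3. Where $Y>2$, the same lemma shows that no change of one link reaches $\{Y\le1\}$, so $\Gamma(Z)=0$.

Second, $Z$ is continuous on $\Omega$. It suffices to show that a limit of points with $Y\le1$ is irreducible. Such a limit has $\eta\le1/4$, so its positive links form a weakly connected graph. It also has a positive invariant vector, so this graph is strongly connected.

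Third, $\mathbb E\eta\le C\sqrt\delta$. Indeed, $\eta$ is the operator norm of $\sum_e\xi_eP_e$, where
$$P_{(u,v)}=\tfrac12(L^+)^{1/2}(\mathbf 1_v-\mathbf 1_u)(\mathbf 1_v-\mathbf 1_u)^T(L^+)^{1/2}.$$
These matrices satisfy $0\preceq P_e\preceq2RI$ and $\sum_eP_e\preceq I$, so $\sum_eP_e^2\preceq2RI$. The matrix Hoeffding inequality [18, Theorem 1.3] gives $\mathbb P[\eta\ge s]\le2N\exp(-s^2/(16K^2\varepsilon))$, and the claim follows.

Now consider the gains $1+\tau\xi_e$ with $\tau\in[0,1]$, to which these observations also apply. Suppose that $\mathbb EZ\le1/4$ at some $\tau$. By (6), for some $c_1>0$ depending only on $K$,
$$\mathbb P[Y>1/2]\le\exp(-c_1/\varepsilon).\tag{7}$$

Let $H=H_{uv}$ equal $F_{uv}$ on $\{Y\le1\}$ and $0$ elsewhere. Then $|H|\le1$, and $\mathbb EH=0$ by transitivity. Lemma 3.3 gives $\Gamma(H)\le C\varepsilon$ on $\{Y\le1/2\}$, while $\Gamma(H)\le4N^2$ everywhere. For $0\le\theta\le\sqrt\delta/\varepsilon$ and small $\delta$,
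$$4N^2\exp(\theta-c_1/\varepsilon)\le4\exp\big((2\delta+\sqrt\delta-c_1)/\varepsilon\big)\le\varepsilon .$$
Since $\mathbb E\exp(\theta H)\ge1$, inequality (5) yields $\operatorname{Ent}(\exp(\theta H))\le C\varepsilon\theta^2\,\mathbb E\exp(\theta H)$ in this range. Equivalently, the derivative of $\theta^{-1}\log\mathbb E\exp(\theta H)$ is at most $C\varepsilon$. Hence $\mathbb E\exp(\theta H)\le\exp(C\varepsilon\theta^2)$. At $\theta=\sqrt\delta/\varepsilon$ this gives
$$\mathbb E\max_{u,v}H_{uv}\le\frac{2\log N+C\varepsilon\theta^2}{\theta}\le C\sqrt\delta .$$
Consequently,
$$\mathbb EZ\le\mathbb E\max_{u,v}H_{uv}+4\,\mathbb E\eta+\mathbb P[Y>1]\le C\sqrt\delta\le1/8 .$$

The function $\tau\mapsto\mathbb EZ$ is continuous, vanishes at $0$, and takes no value in $(1/8,1/4]$. So (7) and $\mathbb EZ\le C\sqrt\delta$ hold at $\tau=1$. The bound on $\mathbb EZ^2$ follows from (6). Finally, $\exp(-c_1/\varepsilon)\le\varepsilon^2N^{-11}\le\delta\sigma^2N^{-10}$ for small $\delta$. ∎

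### 3.4 The error formula

Let $\tilde f=f$ on $\{Y\le1\}$ and $\tilde f=0$ elsewhere. We show that every linear statistic of $\tilde f$ is close, relative to its own size, to a linear function of the gains.

**Proposition 3.5.** *If $\delta\le c$, then for every $x$,*
$$\mathbb E\Big[\Big(\tilde f^T(x-x_{\rm ave}\mathbf 1)-\sum_e\xi_e\nabla_eL^+x\Big)^2\Big]\le C\delta\,\sigma^2\,x^TL^+x .$$

*Proof.* Define
$$\mu_e=\frac{\mathbb E[\tilde f(\underline e)\xi_e]}{\mathbb E\tilde f(\underline e)},\qquad M_e=\tilde f(\underline e)(\xi_e-\mu_e),$$
so that $\mathbb EM_e=0$. Since $|\tilde f-1|\le CZ$, Proposition 3.4 gives $|\mu_e|\le C\sigma\sqrt\delta$. Let $\Sigma<\infty$ be the maximum of $\mathbb ET^2$ over deterministic $a\in\mathbb R^{\mathcal E}$ with $\|a\|=1$, where
$$T=\sum_e(M_e-\xi_e)a_e .$$
We bound $\Sigma$ in terms of itself.

Fix $a$ and put $h(u)=\sum_{\underline e=u}(\xi_e-\mu_e)a_e$. Suppose that $Y\le1/2$, and replace one $\xi_e$ by $\xi'_e$. The new gains have $Y\le1$, and by (3) the change in $T$ is
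$$(\xi'_e-\xi_e)\big[f'(\underline e)\nabla_e\phi_h+(f'(\underline e)-1)a_e\big].$$
By (2), (4) and Lemma 3.3, the sum over $e$ of the squared changes is at most
$$C\sigma^2\big(\|\tilde fh\|_*^2+R(\tilde f^Th)^2+Z^2+\varepsilon\big).$$
On $\{Y>1/2\}$ that sum is at most $C\sigma^2N^4$, because $|T|\le C\sigma N$ always.

For deterministic $\psi\in\mathbb R^{\mathcal V}$ we have $\psi^T(\tilde fh)=\sum_eM_e\psi(\underline e)a_e$. Its mean square is at most $2(\Sigma+\sigma^2)\sum_e\psi(\underline e)^2a_e^2$. Apply this to $\psi=\mathbf 1$, and to each term of a decomposition $L^+=\sum_i\psi_i\psi_i^T$. Since $\sum_i\psi_i(u)^2=R$, we get
$$\mathbb E(\tilde f^Th)^2\le2(\Sigma+\sigma^2),\qquad\mathbb E\|\tilde fh\|_*^2\le2R(\Sigma+\sigma^2).\tag{8}$$
The Efron–Stein inequality and Proposition 3.4 now give $\Sigma\le C\varepsilon(\Sigma+\sigma^2)+C\sigma^2\delta$. Therefore
$$\Sigma\le C\sigma^2\delta.\tag{9}$$

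Flip symmetry gives $\mu_{uv}=\mu_{vu}$. Hence $\tilde L=-A_{\mathbf 1+\mu}$ is a symmetric Laplacian with $(1-C\sqrt\delta)L\preceq\tilde L\preceq(1+C\sqrt\delta)L$. It follows that
$$\|\nabla(\tilde L^+-L^+)x\|\le C\sqrt\delta\,\|x\|_* .\tag{10}$$
The equation $\tilde f^TA_\omega\phi=0$ reads $\tilde f^T\tilde L\phi=\sum_eM_e\nabla_e\phi$. With $\phi=\tilde L^+x$ it becomes
$$\tilde f^T(x-x_{\rm ave}\mathbf 1)=\sum_eM_e\nabla_e\tilde L^+x .$$
To conclude, replace $M_e$ by $\xi_e$ using (9), and then $\tilde L^+$ by $L^+$ using (10). ∎

**Theorem 3.6.** *Let $\mathcal G$ be flip-symmetric, let the gains be as in Section 2, and suppose that $\delta=\sigma^2R\log N\le c$. Put $Q(x)=2\sigma^2N^{-2}\,x^TL^+x$. Then for every $x\in[-1,1]^{\mathcal V}$,*
$$(1-C\sqrt\delta)\,Q(x)\ \le\ \mathbb E[\beta(\infty)]\ \le\ (1+C\sqrt\delta)\,Q(x)+C\,\frac{\bar q}{1-\bar q}\,\frac dN .$$

*Proof.* The sum $\sum_e\xi_e\nabla_eL^+x$ has mean square $N^2Q(x)$. On $\{Y\le1\}$ we have $\tilde f^T(x-x_{\rm ave}\mathbf 1)=N(\pi^Tx-x_{\rm ave})$ and $\max_u\pi_u\le3/N$. By Propositions 3.1 and 3.5, the contribution of this event satisfies both bounds.

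On its complement we use $\beta(\infty)\le\|x-x_{\rm ave}\mathbf 1\|^2\le Nx^TL^+x$. By Proposition 3.4, this contributes at most $\delta Q(x)$. ∎

**Corollary 3.7.** *Under the same hypotheses,*
$$c\,\frac{\sigma^2}{N\lambda_1}\le B\le C\Big(\frac{\sigma^2}{N\lambda_1}+\frac{\bar q}{1-\bar q}\,\frac dN\Big).$$
*If $qd\ge C$, then also $B\ge c\,qd/N$.*

*Proof.* The upper bound follows from $x^TL^+x\le N/\lambda_1$.

By transitivity, the projector on the $\lambda_1$-eigenspace has constant diagonal. So there is a centered Gaussian vector $g$ in that space whose coordinates have variance $1$. For $x=\operatorname{sign}g$,
$$cN\le\mathbb E[x^Tg]\le(\mathbb E\,x^TL^+x)^{1/2}(N\lambda_1)^{1/2}.$$
Thus some $x\in[-1,1]^{\mathcal V}$ has $x^TL^+x\ge cN/\lambda_1$, which proves the first lower bound.

For the last claim, fix $\omega$ with $Y\le1$ and write $x^*=\rho^Tx$. Here $\rho$ is a random probability vector with mean $\pi$. Its law is invariant under $\rho^T\mapsto\rho^TP$, where $P$ is an independent update matrix. Put $I_v=q\sum_u\omega_{uv}\rho_u$ and $W_v=q\sum_y\omega_{vy}$. Invariance of $\mathbb E\rho_v^2$ gives
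$$2W_v\,\mathbb E\rho_v^2\ge\mathbb E[2\rho_vI_v+I_v^2]\ge(\mathbb EI_v)^2=\pi_v^2W_v^2 .$$
Testing $\eta\le1/4$ with the functions $\mathbf 1_v$ shows that $\sum_vW_v\ge\frac34qNd$. Hence $\mathbb E\|\rho\|^2\ge cqd/N$. If the $x_u$ are independent random signs, the mean square error is $\mathbb E\|\rho\|^2-1/N$. Averaging over $\{Y\le1\}$ completes the proof. ∎

**Remark 3.8.** The term $Q(x)$ does not involve $q$, so it cannot be traded against speed. It is largest for initial values which vary slowly over the network. For i.i.d. initial values its mean is at most $2\sigma^2R/N$, so simulations with such data would hardly detect it.

### 3.5 Lattices with fixed asymmetry

On bounded-degree graphs, Theorem 3.6 requires $\sigma\to0$. We now keep $\sigma$ fixed, and let $\mathcal G$ be the nearest-neighbor torus $\mathbb Z_n^k$, with $k\ge3$ and $n\ge3$. Then $\lambda_1=\Theta(N^{-2/k})$ and $R=O(1)$.

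We assume that $\xi_e=\sigma\zeta_e$, where the law of $\zeta_e$ is supported on a bounded interval and has a density bounded away from zero there. Constants now depend on $k$ and on this law. We take $\sigma$ so small that all gains lie in $[1/2,3/2]$.

By its quantile function, $\zeta_e$ is a Lipschitz image of a standard Gaussian. Gaussian concentration and the Gaussian Poincaré inequality [7] therefore give
$$\mathbb P[|H-\mathbb EH|>s]\le2\exp(-cs^2/\sigma^2),\qquad\operatorname{Var}H\le C\sigma^2\,\mathbb E\sum_e|\partial_eH|^2,\tag{11}$$
for $1$-Lipschitz and for smooth functions $H(\omega)$, respectively. Here $\partial_e=\partial/\partial\omega_e$.

We also need the Sobolev inequality
$$\|\phi\|_6\le C\|\nabla\phi\|\qquad\text{if }|\operatorname{supp}\phi|\le N/2.\tag{12}$$
A set $U$ with $|U|\le N/2$ has at least $c|U|^{2/3}$ boundary links [5]. By the coarea formula, $\|\psi\|_{3/2}\le C\|\nabla\psi\|_1$ for $\psi\ge0$ supported on such a set. Taking $\psi=\phi^4$ gives (12).

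Call $\omega$ *tame at $u$* if $|F_{uy}|\le\frac1{24}\log(2+|y-u|)$ for all $y$, where $|y-u|$ is the graph distance. In the next lemma, only one of the two gain vectors has to be tame.

**Lemma 3.9.** *Let $\omega,\omega^0\in[1/2,3/2]^{\mathcal E}$, with $\omega^0$ tame at $u$ and at $v$. Then*
$$|F_{uv}(\omega)-F_{uv}(\omega^0)|\le C_0\|\omega-\omega^0\|,$$
*where $C_0$ depends only on $k$.*

*Proof.* Let $f_0$ correspond to $\omega^0$, put $\ell=\log(f/f_0)$, and let $m$ be a median of $\ell$. It suffices to bound $|\ell(u)-m|$, since the same bound then holds at $v$.

Suppose that $\ell(u)>m$. For $m\le s<\ell(u)$, let $U_s$ be the component of $\{\ell>s\}$ containing $u$. Let $\phi$ equal $\ell-s$ on $U_s$ and $0$ elsewhere. Invariance of $f$ gives
$$\sum_ef_0(\underline e)\,\omega_e\exp(\ell(\underline e)-s)\,\nabla_e\exp(-\phi)=0 .$$
Replace $\ell(\underline e)-s$ by $\phi(\underline e)$. This affects only links $(y,z)$ with $y\notin U_s$ and $z\in U_s$. For these, $\ell(y)-s\le0=\phi(y)$ and $\nabla_e\exp(-\phi)<0$, so the sum can only decrease. Using also $\sum_ef_0(\underline e)\omega^0_e\nabla_e\phi=0$, we obtain
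$$\sum_ef_0(\underline e)\,\omega_e\big(\exp(-\nabla_e\phi)-1+\nabla_e\phi\big)\le\sum_ef_0(\underline e)(\omega_e-\omega^0_e)\nabla_e\phi .\tag{13}$$

The brackets on the left are nonnegative, and those of two opposite links add up to at least $(\nabla_e\phi)^2$. Only nodes within distance $|U_s|$ of $u$ contribute to (13). On these nodes, tameness gives $\max f_0/\min f_0\le(2+|U_s|)^{1/12}$. Hence
$$\|\nabla\phi\|\le C|U_s|^{1/12}\|\omega-\omega^0\| .$$
For $s<s'<\ell(u)$ we have $\phi\ge s'-s$ on $U_{s'}$. So (12) gives
$$(s'-s)\,|U_{s'}|^{1/6}\le C|U_s|^{1/12}\|\omega-\omega^0\| .$$
Thus the levels $s$ with $2^j\le|U_s|<2^{j+1}$ form an interval of length at most $C2^{-j/12}\|\omega-\omega^0\|$. Summing over $j\ge0$ bounds $\ell(u)-m$.

If $\ell(u)<m$, use the components of $\{\ell<s\}$ for $\ell(u)<s\le m$. Both signs in the replacement step are reversed, so (13) still holds and the rest is unchanged. ∎

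**Proposition 3.10.** *There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and all $n,u,v$ and $s>0$,*
$$\mathbb P[|F_{uv}|>s]\le C\exp(-cs^2/\sigma^2).\tag{14}$$

*Proof.* Let $Z_u=\max_y24|F_{uy}|/\log(2+|y-u|)$, whose law does not depend on $u$. Consider again the gains $1+\tau\xi_e$, and suppose that $\mathbb EZ_u\le1/4$ at some $\tau\in[0,1]$. By Markov's inequality, the set $\mathcal A$ of gains tame at both $u$ and $v$ has probability at least $1/2$. Define
$$F^+(\omega)=\inf_{\omega^0\in\mathcal A}\{F_{uv}(\omega^0)+C_0\|\omega-\omega^0\|\},\qquad F^-(\omega)=\sup_{\omega^0\in\mathcal A}\{F_{uv}(\omega^0)-C_0\|\omega-\omega^0\|\}.$$
These functions are $C_0$-Lipschitz. By Lemma 3.9, $F^-\le F_{uv}\le F^+$, with equality on $\mathcal A$.

Since $F^+-F^-$ vanishes with probability at least $1/2$, (11) gives $\mathbb E[F^+-F^-]\le C\sigma$. Transitivity gives $\mathbb EF_{uv}=0$, so $|\mathbb EF^\pm|\le C\sigma$. Applying (11) to $F^\pm$ proves (14) at this $\tau$.

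The sum $\sum_{y\in\mathbb Z^k}\exp(-c\log^2(2+|y|))$ is finite. A union bound therefore gives $\mathbb P[Z_u>s]\le C\exp(-cs^2/\sigma^2)$ for $s\ge\sigma$, and so $\mathbb EZ_u\le C\sigma\le1/8$. As in Proposition 3.4, continuity in $\tau$ shows that $\mathbb EZ_u\le1/8$ up to $\tau=1$. ∎

**Theorem 3.11.** *Let $k\ge3$ and let the gains be as in this section. Fix $0<\sigma\le\sigma_0$ and $\bar q<1$. There is a constant $C'$, independent of $n$, such that on $\mathbb Z_n^k$*
$$\frac{\exp(-C'\sqrt{\log N})}{N\lambda_1}\le B\le\frac{\exp(C'\sqrt{\log N})}{N\lambda_1}.$$
*In particular, $B=N^{-(1-2/k)+o(1)}$.*

*Proof.* Constants may now depend on $\sigma$ and $\bar q$. Write $a\lessapprox b$ for $a\le\exp(C\sqrt{\log N})\,b$.

Let $\Lambda=\max f/\min f$. Then $\Lambda^{-1}\le f\le\Lambda$, and (4) holds with $\kappa=1/(2\Lambda)$. By (14), $\mathbb P[\log\Lambda>s]\le CN^2\exp(-cs^2)$. Every random quantity below is bounded by a fixed power of $N\Lambda$. Hence a fixed power of $\Lambda$ can be taken out of any expectation below at the cost of a factor $\exp(C\sqrt{\log N})$ and an additive error $N^{-10}$. This error is negligible in each use.

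*Step 1: upper bound.* Let $X=f^Tx$, so that $\mathbb EX=Nx_{\rm ave}$. By (2), (3) and (4),
$$\partial_eX=f(\underline e)\nabla_e\phi_x,\qquad\|\nabla\phi_x\|^2\le C\Lambda^4N/\lambda_1.\tag{15}$$
So (11) gives $\operatorname{Var}X\lessapprox N/\lambda_1$. Also $\mathbb E\max_u\pi_u\lessapprox1/N$ and $\lambda_1\le4k$. The upper bound follows from Proposition 3.1. For the lower bound, it suffices to find $x$ with $N/\lambda_1\lessapprox\operatorname{Var}X$.

*Step 2: fluctuations of the flux.* By the symmetries of the torus, $\mu=\mathbb E[f(\underline e)\xi_e]$ does not depend on $e$. Put $M_e=f(\underline e)(\xi_e-\mu)$, which has mean zero. We claim that for deterministic $a$,
$$\mathbb E\Big(\sum_eM_ea_e\Big)^2\lessapprox\|a\|^2.\tag{16}$$

It is enough to treat the links in one of the $2k$ directions. We index them by $\underline e$ and regard $M$ and $\xi$ as functions on $\mathcal V$. By translation invariance, the eigenvalues of the covariance matrix of $M$ are
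$$S(\chi)=\frac1N\,\mathbb E|H_\chi|^2,\qquad H_\chi=\sum_uM(u)\chi(u),$$
where $\chi$ ranges over the characters of $\mathbb Z_n^k$. We give the set of characters its uniform probability measure. By Parseval's identity, $\|S\|_1=\mathbb EM_e^2\lessapprox1$.

Now $H_\chi=f^Th$ with $h=(\xi-\mu)\chi$. Apply Lemma 3.2 to the real and imaginary parts of $h$, and also differentiate $h$ itself. This gives
$$\sum_e|\partial_eH_\chi|^2\le C\Lambda^5\Big(N+\|M\chi\|_*^2+\frac{|H_\chi|^2}{N\lambda_1}\Big),$$
where we used $\|\pi\|_*^2\le\Lambda/(N\lambda_1)$. If $\lambda_\chi$ is the Laplacian eigenvalue of $\chi$, then $\mathbb E\|M\chi\|_*^2=\sum_{\chi'\ne1}S(\chi\overline{\chi'})/\lambda_{\chi'}$. Therefore (11) yields
$$S\lessapprox1+S*\gamma,\qquad\gamma(\chi)=1/\max(\lambda_\chi,\lambda_1).$$
The eigenvalue $\lambda_\chi$ is comparable to the squared frequency of $\chi$, and $8/3<k$, so $\|\gamma\|_{4/3}\le C$. By Young's inequality, a bound on $\|S\|_p$ gives one on $\|S\|_{p'}$ with $1/p'=1/p-1/4$. Four steps give $\|S\|_\infty\lessapprox1$, which proves (16).

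*Step 3: the gradient of $X$ is large.* Take $x(u)=\cos(2\pi u_1/n)$ and $\phi=\phi_x$. Then $Lx=\lambda_1x$, $\|x\|^2=N/2$ and $\|\nabla x\|^2=N\lambda_1$. Expanding $f^TA_\omega(x\phi)=0$ gives
$$\frac N{2\Lambda}\le\sum_uf(u)\big(x(u)-\pi^Tx\big)^2=\phi^T(fA_\omega x)+\sum_ef(\underline e)\omega_e\nabla_ex\,\nabla_e\phi .$$
The vector $fA_\omega x$ has zero sum. It equals $g-(1+\mu)\lambda_1fx$, where $g(u)=\sum_{\underline e=u}M_e\nabla_ex$. By (2) and $\|\nabla\phi\|\le\Lambda\|\partial X\|$,
$$N\le C\Lambda^3\,\|\partial X\|\,\big(\sqrt{N\lambda_1}+\|g\|_*\big).$$
The argument for (8), with (16), gives $\mathbb E\|g\|_*^2\lessapprox R\|\nabla x\|^2\le CN\lambda_1$. Taking expectations and using Cauchy–Schwarz, we find
$$N/\lambda_1\lessapprox\mathbb E\|\partial X\|^2.\tag{17}$$

*Step 4: from the gradient to the variance.* Let $\Delta_eX$ be $X$ minus its mean over $\omega_e$. Let $X=\sum_{I\subset\mathcal E}X_I$ be the orthogonal (Hoeffding) decomposition. Then
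$$J_1:=\sum_e\mathbb E(\Delta_eX)^2=\sum_I|I|\,\mathbb EX_I^2,\qquad J_2:=\sum_{e,e'}\mathbb E(\Delta_e\Delta_{e'}X)^2=\sum_I|I|^2\,\mathbb EX_I^2 .$$
By Cauchy–Schwarz, $\operatorname{Var}X\ge J_1^2/J_2$.

By the Markov chain tree theorem, $X$ is a ratio of two affine functions of $\omega_e$, and the denominator has nonnegative coefficients. As $\omega_e$ ranges over $[1/2,3/2]$, the derivative $\partial_eX$ therefore keeps its sign and varies by a factor of at most $9$. Hence $J_1\ge\sigma^2\,\mathbb E\|\partial X\|^2/81$, and (17) gives $N/\lambda_1\lessapprox J_1$.

To bound $J_2$, write $\psi_u=\phi_{\mathbf 1_u}$. By (2) and (4), $\|\nabla\psi_u\|\le C\Lambda^2$. Differentiating the equation for $\phi$ shows that $\partial_{e'}\phi=(\nabla_{e'}\phi)\,\psi_{\underline{e}'}$ up to a constant. Together with (3), this gives
$$\partial_e\partial_{e'}X=f(\underline e')\,\nabla_{e'}\psi_{\underline e}\,\nabla_e\phi+f(\underline e)\,\nabla_e\psi_{\underline e'}\,\nabla_{e'}\phi .$$
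The sum of the squares of these terms is at most $C\Lambda^6\|\nabla\phi\|^2$. Apply the one-variable Poincaré inequality once to each term of $J_2$ with $e=e'$, and twice to each other term. By (15), $J_2\lessapprox N/\lambda_1$. Therefore $N/\lambda_1\lessapprox\operatorname{Var}X$. ∎

## 4 Examples

A *geometric torus* is $\mathbb Z_n^k$ with two nodes joined when their $\ell^\infty$ distance is at most $r$, where $1\le r<n/2$. Its degree is $d=\Theta(r^k)$, and its Laplacian eigenvalue at frequency $\vartheta\in[-\pi,\pi]^k$ is $\Theta(d\min(1,r^2|\vartheta|^2))$. Hence $N\lambda_1=\Theta(d^{1+2/k}N^{1-2/k})$. In the first three examples we take one-way links, with $p,\bar q\in(0,1)$ fixed, and apply Corollary 3.7.

- **Planar geometric tori.** Here $R=O(1/d+(\log N)/d^2)$. For $d\ge C\log N$,
$$B=\Theta\Big(\frac1{d^2}+\frac dN\Big).$$
The first term does not decrease with the size of the network. The best degree in this range has order $N^{1/3}$ and gives $B=\Theta(N^{-2/3})$. The restriction on $d$ is optimal up to a constant: if $d\le c\log N$, then with high probability several nodes hear nobody, and consensus fails.

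- **Geometric tori of dimension $k\ge3$.** Here $R=O(1/d)$. For $d\ge C\log N$,
$$B=\Theta\Big(\frac1{d^{1+2/k}N^{1-2/k}}+\frac dN\Big).$$

- **Geometric rings.** Here $R=O(1/d+N/d^3)$. For $d^3\ge CN\log N$ we get $B=\Theta(N/d^3+d/N)$.

- **Square lattices.** For $k\ge3$ and the gains of Section 3.5, Theorem 3.11 gives $B=N^{-(1-2/k)+o(1)}$. In dimension three, an arbitrarily small fixed asymmetry thus raises the error from $O(1/N)$ to $N^{-1/3+o(1)}$. For $k=2$ we have $R=\Theta(\log N)$, so $B=\Theta(\sigma^2)+O(1/N)$ when $\sigma\le c/\log N$ and $K,\bar q$ are fixed.

- **Hypercubes.** Here $\lambda_1=2$ and $R=\Theta(1/\log N)$. For given $K$, Corollary 3.7 applies to every sufficiently small fixed $\sigma$. The asymmetry term has order only $\sigma^2/N$, so the bound $B=O(\log N/N)$ survives.

## 5 Conclusion

On flip-symmetric graphs with $\sigma^2R\log N$ small, fixed random asymmetry adds a worst-case error of order $\sigma^2/(N\lambda_1)$ to broadcast gossip, and we have identified the leading term for each initial condition. On square lattices of dimension at least three, the same law holds up to a subpolynomial factor for small fixed $\sigma$, when the gains have a density bounded below on an interval.

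Our proofs use transitivity to center the ratios $F_{uv}$, so they do not cover randomly placed nodes or domains with a boundary. We also leave open the removal of the subpolynomial factor in Theorem 3.11, and the nearest-neighbor planar lattice with fixed $\sigma$.
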